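# The Variance Gap: An Asymptotically Exact Worst-Case Limit for Efficient Joint Sparsification and Quantization of Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADMM-based method ASQ sparsifies and quantizes a model jointly. It guarantees stationarity but gives no bound on the loss. We determine the best worst-case loss guarantee available to any efficient method. We consider objectives with curvature between $\mu$ and $\beta$, where $\mu$ may be negative, on a symmetric uniform grid. The output is compared with the best grid model under an equal or smaller sparsity budget. At fixed bit-width and sparsity ratios, the minimax excess loss is asymptotic to an explicit one-dimensional maximum, the **variance gap**, whenever the number of queries grows but remains subexponential in the dimension. An averaged form of joint projection attains this value. Unless NP = RP, polynomial-time algorithms cannot improve it by a constant fraction, even when given a program for the objective. The formula shows that the two compression errors can compound by a factor of the condition number for every such algorithm. The lower bounds use piecewise quadratic objectives and do not cover least squares.

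## 1 Introduction

Combining sparsification with quantization gives a discrete optimization problem in which both the support and the retained values must be chosen. ASQ (Anonymous, 2027) approaches it through ADMM and an exact projection onto the joint feasible set. For a $\beta$-smooth objective and exact updates, it converges to a $\lambda$-stationary point whenever the penalty satisfies $\lambda>5\beta$.

Stationarity does not say how close the resulting loss is to that of the best compressed model. The authors of ASQ name non-asymptotic composite error bounds as a direction for further study. To interpret such a bound, one needs to know how much of the error a better algorithm could remove.

In this work, we answer this question for smooth objectives, including the leading constant. Two variances govern the answer. Smoothness limits the cost of rounding a continuous model in terms of the rounding variance. The lower curvature bound limits how good a hidden compressed model can be in terms of the variance of its distribution. We show that the largest weighted difference between the two is both achievable and unavoidable, up to explicit lower-order terms, and we evaluate it for every sparsity level and symmetric uniform grid.

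For instance, take the grid $\{-L\Delta,\dots,L\Delta\}$, with $k$ retained weights and sparsity $s\ge\frac12+\frac1{4L}$. Under the smoothness assumption of ASQ, the limit is $\beta skL^2\Delta^2$, and a $\lambda$-stationary point can exceed it more than sixfold. Strongly convex objectives allow much better guarantees against a sparser reference with $k_0$ weights. If the condition number $\kappa$ is an even integer at most $2L$, and $k\ge\kappa k_0$, the limit approaches $\kappa\beta k_0\Delta^2/8$ at high reference sparsity. This is more than $\kappa$ times the limit when the reference support is known, and no further increase in $k$ removes it.

## 2 Background

Huang et al. (2021) established stationarity guarantees for ADMM on quantization grids. Lee et al. (2026) and Lucas et al. (2026) give convergence results for ADMM-based sparsification and quantization of language models. Harma et al. (2025) and Kim et al. (2026) study how the two errors interact in sequential pipelines. These analyses concern particular procedures, whereas our lower bounds apply to all efficient ones.

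Loss guarantees are better understood when there is no grid. Iterative hard thresholding competes with a $k_0$-sparse reference using $O(\kappa^2k_0)$ nonzeros (Jain et al., 2014), and adaptive regularization reduces this to $O(\kappa k_0)$ (Axiotis & Sviridenko, 2022). Under a Small-Set Expansion hypothesis, Lin et al. (2026) rule out sublinear powers of the restricted condition number for least squares. These results concern the sparsity needed for vanishing excess loss. On a grid the excess does not vanish, and our subject is its value. Exponential query bounds are also known for solving integer convex programs (see Basu, 2023). Here we identify the accuracy at which exponential cost begins for smooth joint compression.

Our proofs build on several established ideas. The algorithm is a conditional gradient method (Frank & Wolfe, 1956; Jaggi, 2013) on a relaxation of perspective type (Frangioni & Gentile, 2006; Pilanci et al., 2015). Its rounding analysis follows the variance argument for sparsification (Shalev-Shwartz et al., 2010). Hiding a solution behind a symmetric objective is the idea of the symmetry gap in submodular optimization (Vondrák, 2013). Converting such a query bound into computational hardness through list decoding is due to Dobzinski & Vondrák (2012). Our contributions are a smooth hiding construction that loses no constant factor against the relaxation, and the exact evaluation of the resulting gap under joint constraints.

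## 3 Method

### 3.1 Problem Formulation

For $-\beta\le\mu<\beta$, let $\mathcal F(\mu,\beta)$ contain the differentiable functions on $\mathbb R^n$ satisfying

$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2\quad\text{for all }x,y. \tag{1}$$

The case $\mu=-\beta$ is the smoothness assumption of ASQ, and $\mu=0$ adds convexity. We write $\nu=\beta-\mu$, and $\kappa=\beta/\mu$ when $\mu>0$.

An algorithm must return a point of a finite set $\mathcal C$. It is compared with the best point of a nonempty reference set $\mathcal C_0\subseteq\mathcal C$. Our main case is

$$\mathcal C=\{z\in\mathcal G^n:\|z\|_0\le k\},\qquad \mathcal C_0=\{z\in\mathcal G^n:\|z\|_0\le k_0\},\qquad \mathcal G=\Delta\{-L,\dots,L\}, \tag{2}$$

with integers $L\ge1$ and $1\le k_0\le k\le n$. Symmetric INT4 has $L=7$. Taking $k_0=k$ gives the problem addressed by ASQ. We set $s=1-k/n$, $s_0=1-k_0/n$ and $r=k/k_0$.

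A *query* is a closed proper function $\phi$ such that $\phi+\frac\mu2\|\cdot\|^2$ is strongly convex. The answer consists of the minimizer of $f+\phi$, together with the value and all existing derivatives of $f$ at that point. Indicators of points give ordinary gradient queries. The model also includes exact ADMM $x$-updates with any penalty $\lambda>-\mu$, and access to the dense minimizer when $\mu>0$. Computation between queries is unrestricted.

The minimax excess loss is

$$\mathcal E_Q=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(\mu,\beta)}\Big(\mathbb E f(\hat z)-\min_{z\in\mathcal C_0}f(z)\Big), \tag{3}$$

where the infimum is over randomized adaptive algorithms that make at most $Q$ queries and return $\hat z\in\mathcal C$.

### 3.2 The Variance Gap

Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. For $x\in\operatorname{conv}\mathcal C$, the least variance of an unbiased rounding of $x$ is

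$$V(x)=\min\{\operatorname{Var}Y:\ Y\in\mathcal C,\ \mathbb EY=x\}. \tag{4}$$

**Definition 3.1** (Variance gap). With the maximum taken over random elements $Z$ of $\mathcal C_0$,

$$\Gamma=\tfrac12\max_Z\big[\beta V(\mathbb EZ)-\mu\operatorname{Var}Z\big]. \tag{5}$$

The maximum is attained because $V(x)+\|x\|^2$ is the value of a linear program and is continuous on $\operatorname{conv}\mathcal C$.

For the sets (2), this maximization reduces to one scalar variable. Let $\{t\}$ denote the fractional part of $t$, and define

$$\theta(t)=\{t\}(1-\{t\}),\qquad \psi(t)=t^2+\theta(t),\qquad \psi_\mu(a)=\begin{cases}\psi(a)&\mu\ge0,\\ L^2&\mu<0.\end{cases}$$

**Proposition 3.1** (Exact Composite Error). *For the sets (2),*

$$\Gamma=\frac{k_0\Delta^2}{2}\max_{0\le a\le L}\Big[\beta r\,\psi(a/r)-\mu\,\psi_\mu(a)-\nu\frac{k_0}{n}a^2\Big]\ \ge\ \frac{\nu k_0\Delta^2}{8}. \tag{6}$$

Appendix A contains the proof. For $\mu\ge0$, the bracket equals

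$$\underbrace{(\beta s/r-\mu s_0)\,a^2}_{\text{sparsification}}+\underbrace{\beta r\,\theta(a/r)-\mu\,\theta(a)}_{\text{quantization}}.$$

Here $a$ is the mean size of a retained reference weight, in grid steps. An algorithm that cannot locate this weight can spread its mass over $r$ coordinates. Doing so lowers the first term, but it creates $r$ rounding errors.

### 3.3 Averaged Joint Projection

Starting from any $x^0\in\mathcal C_0$, set $\gamma_t=2/(t+2)$ and, for $0\le t<T$, compute

$$z^t\in\operatorname*{argmin}_{z\in\mathcal C_0}\ \langle\nabla f(x^t),z\rangle+\tfrac\mu2\|z-x^t\|^2,\qquad x^{t+1}=(1-\gamma_t)x^t+\gamma_tz^t. \tag{7}$$

Then return the Euclidean projection

$$\hat z\in\Pi_{\mathcal C}\big(x^T-\beta^{-1}\nabla f(x^T)\big). \tag{8}$$

For the sets (2), both subproblems have coordinate-separable objectives, so the retention-gain rule of ASQ solves them exactly. One finds the best nonzero level for each coordinate and keeps the largest positive gains within the budget.

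**Proposition 3.2** (Achievability). *Let $\mathcal C_0\subseteq\mathcal C$ be finite, let $D_0$ be the diameter of $\mathcal C_0$, and let $T\ge1$. For every $f\in\mathcal F(\mu,\beta)$, the method uses $T+1$ gradients and satisfies*

$$f(\hat z)\le\min_{\mathcal C_0}f+\Gamma+\frac{2\nu D_0^2}{T+2}.$$

The proof is in Appendix B.

### 3.4 Minimax Analysis

We next show that substantially improving this guarantee takes exponentially many queries.

**Theorem 3.1** (Limit of Joint Compression). *For the sets (2), every $-\beta\le\mu<\beta$, and every $Q\ge2$,*

$$\Gamma-6\nu L^2\Delta^2\sqrt{k_0\ln\big(k(Q+1)\big)}\ \le\ \mathcal E_Q\ \le\ \Gamma+\frac{8\nu k_0L^2\Delta^2}{Q+1}. \tag{9}$$

*In particular, for fixed $L$, we have $\mathcal E_Q/\Gamma\to1$ whenever $Q\to\infty$ and $\ln(kQ)=o(k_0)$.*

The same quantity governs any format built from many separately constrained blocks.

**Theorem 3.2** (Block Formats). *Let $\mathcal C=\prod_{b=1}^B\mathcal A_b$ and $\mathcal C_0=\prod_{b=1}^B\mathcal A_{0,b}$, where $\emptyset\ne\mathcal A_{0,b}\subseteq\mathcal A_b\subset\mathbb R^d$ are finite. Let $\omega>0$ be the $\ell_\infty$-diameter of $\mathcal C$. Then $\Gamma$ is the sum of the variance gaps of the blocks, and for $Q\ge2$,*

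$$\Gamma-2\nu d\omega^2\sqrt{B\ln\big(B(Q+1)\big)}\ \le\ \mathcal E_Q\ \le\ \Gamma+\frac{2\nu Bd\omega^2}{Q+1}. \tag{10}$$

*Proof sketch.* Draw $Z$ from a distribution attaining (5), and let $m$ be its mean. We construct an objective that is at least $\beta V(m)/2$ throughout $\mathcal C$. Adding one hinge term to a convex conjugate lowers the expected value at $Z$ to nearly $\mu\operatorname{Var}Z/2$ and preserves (1). The change is visible only at points correlated with $Z-m$, which a query finds with exponentially small probability. Appendix C proves both theorems.

### 3.5 Hardness for Explicit Objectives

The limit persists when the algorithm can inspect the objective. Call $f$ *explicit* if it is supplied as a program that computes $f$ and $\nabla f$ exactly at rational points, in time bounded by a fixed polynomial in the lengths of the program and its input.

**Theorem 3.3** (Computational Limit). *Fix rational $-\beta\le\mu<\beta$ and $\eta>0$. Consider either of the following families:*

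1. *the sets (2), with fixed $L$ and fixed rational $\Delta$, $k_0/n$ and $k/n$;*
2. *the sets $\mathcal C=\mathcal A^B$ and $\mathcal C_0=\mathcal A_0^B$, with fixed finite $\emptyset\neq\mathcal A_0\subseteq\mathcal A\subset\mathbb Q^d$ and $|\mathcal A|\ge2$.*

*Unless NP = RP, no randomized polynomial-time algorithm returns, for every explicit $f\in\mathcal F(\mu,\beta)$ and with probability at least $2/3$, a point $\hat z\in\mathcal C$ satisfying $f(\hat z)\le\min_{\mathcal C_0}f+\Gamma-\eta n$.*

*Proof sketch.* The hidden model encodes the unique satisfying assignment of a formula. Evaluating the objective requires that assignment only at points correlated with its encoding, and at those points list decoding recovers it. See Appendix D.

## 4 Consequences

We first evaluate the limit in the main compression regimes (Section 4.1). We then compare it with ASQ (Section 4.2) and apply it to structured formats (Section 4.3). Proofs are in Appendix E.

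### 4.1 Composite Error

**Corollary 4.1.** *For the sets (2), the following hold.*

1. ***Equal budgets:*** *Let $k=k_0$. If $s\ge\frac12+\frac1{4L}$, or if $\mu\ge0$ and $s\ge\frac1{2L}$, then $\Gamma=\frac12\nu skL^2\Delta^2$. If $\mu\ge0$ and $s=0$, then $\Gamma=\nu n\Delta^2/8$.*
2. ***Enlarged budget:*** *If $\mu>0$ and $k\ge\kappa k_0$, then $\Gamma\le\beta k_0\Delta^2\min\{\kappa/8,\ L/2\}$.*
3. ***Error floor:*** *If $\mu>0$ and $\kappa\le2L$ is an even integer, then for every $k$, including $k=n$,*

$$\Gamma\ge\Big(1-\frac{\kappa k_0}{n}\Big)\frac{\kappa\beta k_0\Delta^2}{8}.$$

The bounds are tight at realistic sizes. With $k=k_0=10^9$, $L=7$ and $s\ge0.6$, averaged joint projection comes within 1% of $\Gamma$ using 3,200 gradients. No algorithm using $10^{30}$ queries can guarantee $0.99\,\Gamma$.

Part 1 also shows how little curvature bounds alone can certify at equal budgets. A single step (8) from the origin already guarantees excess at most $\frac12\nu kL^2\Delta^2$. All further subexponential computation improves this guarantee asymptotically by only the factor $s$.

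Parts 2 and 3 quantify compounding. Without a grid, $O(\kappa k_0)$ nonzeros suffice for arbitrarily small excess (Axiotis & Sviridenko, 2022). With the grid but a known reference support, part 1 gives $\nu k_0\Delta^2/8$. With both difficulties present, under the conditions of part 3 and with $\kappa k_0\ll n$, the error is about $\kappa$ times larger.

### 4.2 Comparison with ASQ

We consider ASQ with the fixed grid and Euclidean projection of its convergence theorem, and with exact updates:

$$x^{t+1}=\operatorname*{argmin}_x f(x)+\tfrac\lambda2\|x-z^t+u^t\|^2,\quad z^{t+1}\in\Pi_{\mathcal C}(x^{t+1}+u^t),\quad u^{t+1}=u^t+x^{t+1}-z^{t+1}. \tag{11}$$

A point $\bar z$ is $\lambda$-stationary if $\bar z\in\Pi_{\mathcal C}(\bar z-\lambda^{-1}\nabla f(\bar z))$.

**Proposition 4.1** (Large Penalties). *Consider the sets (2).*

1. *Let $k=k_0$, $s\ge\frac12+\frac1{4L}$ and $\lambda>5\beta$. Some quadratic $f\in\mathcal F(\mu,\beta)$ has a $\lambda$-stationary point with excess at least $(\lambda-\mu)kL^2\Delta^2>6\Gamma/s$.*
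2. *Let $\mu>0$, let $\kappa\ge12$ be an integer, and let $L\ge2$, $k=\kappa k_0$ and $n=k+65k_0$. There is a quadratic $f\in\mathcal F(\mu,\beta)$ with the following property. For every $\lambda>5\beta$, the iteration (11), started from the projected dense minimizer with $u^0=0$, never changes $z$. Its excess is at least*

$$\tfrac15\beta k_0L^2\Delta^2\ \ge\ \max\Big\{\frac{2L}{5},\ \frac{8L^2}{5\kappa}\Big\}\Gamma.$$

The second example is in the spirit of the hard-thresholding lower bound of Axiotis & Sviridenko (2022). For convex objectives, the same ADMM updates reach the optimal guarantee once the penalty is made small and the iterates are averaged, as in primal recovery for dual subgradient methods (Larsson et al., 1999).

**Proposition 4.2** (Small Penalties). *Let $f\in\mathcal F(0,\beta)$ be bounded below. Run (11) on $\mathcal C_0$ with any $\lambda>0$, $z^0\in\mathcal C_0$ and $u^0=0$. Let $\hat z_T$ result from applying (8) at the point $\frac1T\sum_{t=1}^Tz^t$. Then, with $\Gamma$ evaluated at $\mu=0$,*

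$$\limsup_{T\to\infty}f(\hat z_T)\le\min_{\mathcal C_0}f+\Gamma+\tfrac12\lambda D_0^2.$$

### 4.3 Structured Sparsity, Scales and Sensitivity Weights

In (6), $\Gamma/n$ depends on the budgets only through their densities. Theorem 3.2 therefore shows that $N{:}M$ sparsity, measured against a reference with the same block structure, has the same limit as unstructured sparsity at the same densities. For 2:4 INT4 with equal budgets and $\mu\ge0$, this limit is $49\nu n\Delta^2/8$.

Theorem 3.2 also covers per-group scales chosen from a finite set, provided the sparsity constraints are local to the groups. Each block is then a union of grids. If (1) is measured in a known positive diagonal sensitivity metric, rescaling the coordinates gives another block format. These extensions change the value of $\Gamma$, and (10) continues to hold.

## 5 Discussion

**Scope of the lower bounds.** Our results concern worst-case additive error under global curvature bounds. They make no prediction about the perplexity of a particular language model. They show that a composite error bound below $\Gamma$ must use information beyond (1).

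**Remaining cases.** A quadratic is determined by $n+1$ queries, so the query lower bound cannot extend to least squares. The polynomial-time limit for that class may be smaller than $\Gamma$. We also do not prove a lower bound for formats that combine a global sparsity budget with adaptive per-group scales, although Proposition 3.2 applies to them.

## 6 Conclusion

For smooth objectives at fixed bit-width and sparsity ratios, the variance gap is the asymptotically optimal worst-case guarantee for efficient joint compression. It has an explicit formula on symmetric uniform grids, and averaged joint projection attains it. Improving it by a constant fraction requires exponentially many queries and, for explicit objectives, is impossible in polynomial time unless NP = RP.

# Appendix

When working with the sets (2), we rescale so that $\Delta=1$.

## A Proof of Proposition 3.1

The identity $(2j+1)t-j(j+1)=t^2+(t-j)(j+1-t)$ gives

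$$\psi(t)=\max_{j\in\mathbb Z}\big[(2j+1)t-j(j+1)\big],$$

with the maximum attained whenever $j\le t\le j+1$. For $m\ge0$ and $0<q\le1$, put $W(m,q)=q\psi(m/q)-m^2$, and put $W(0,0)=0$. Then, for every integer $j$,

$$W(m,q)\ge(2j+1)m-j(j+1)q-m^2,\quad\text{with equality if }jq\le m\le(j+1)q. \tag{12}$$

Note also that $W(m,1)=\theta(m)$.

**Step 1: Coordinate variances.** For integers $z$ and $j$,

$$z^2\ge(2j+1)z-j(j+1)\,\mathbb I[z\ne0]. \tag{13}$$

This is trivial at $z=0$ and otherwise says $(z-j)(z-j-1)\ge0$. Taking expectations, after a sign change if necessary, shows that every bounded integer random variable $Y$ satisfies

$$\operatorname{Var}Y\ge W\big(|\mathbb EY|,\ \mathbb P(Y\ne0)\big). \tag{14}$$

Conversely, suppose $|x_i|/L\le q_i\le1$ and $\sum_iq_i\le k$. The polytope $\{q\in[0,1]^n:\sum_i q_i\le k\}$ has integral vertices. Hence there is a random set of size at most $k$ containing each $i$ with probability $q_i$. On this set, round $x_i/q_i$ without bias to its neighboring integers, and set the other coordinates to zero. The result lies in $\mathcal C$ and has mean $x$, so

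$$V(x)\le\sum_iW(|x_i|,q_i). \tag{15}$$

**Step 2: Integer shifts.** For $0<q\le1$, the continuous function $m\mapsto W(m,q)-\theta(m)$ has derivative $2\lfloor m/q\rfloor-2\lfloor m\rfloor\ge0$ away from its breakpoints. Since $\theta$ has period one,

$$W(m',q)\le W(m,q)\quad\text{if }0\le m'\le m\text{ and }m-m'\in\mathbb Z. \tag{16}$$

**Step 3: Upper bound.** Let $Z$ be a random element of $\mathcal C_0$, and put $m_i=|\mathbb EZ_i|$ and $p_i=\mathbb P(Z_i\ne0)$. Then $m_i\le Lp_i$ and $\sum_i p_i\le k_0$.

If $\sum_i\min\{1,m_i\}\le k$, set $\tau=1$. Otherwise choose $\tau\in(1,L]$ with $\sum_i\min\{1,m_i/\tau\}=k$. Such a value exists by continuity, because the sum is at most $k_0$ at $\tau=L$. Define

$$J=\lceil\tau\rceil-1,\qquad q_i=\min\{1,m_i/\tau\},\qquad m_i'=\begin{cases}m_i&m_i\le\tau,\\ J+\{m_i\}&m_i>\tau.\end{cases}$$

These choices have the following properties.

- The $q_i$ are admissible in (15), and either $J=0$ or $\sum_iq_i=k$.
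- Each $m_i-m_i'$ is a nonnegative integer.
- We have $W(m_i,q_i)=W(m_i',q_i)$, because $m_i'\ne m_i$ forces $q_i=1$.
- We have $Jq_i\le m_i'\le(J+1)q_i$.

Let $M=\sum_im_i'\le k_0L$ and $S=\sum_i(m_i')^2\ge M^2/n$. By (15) and the equality case of (12),

$$V(\mathbb EZ)\le(2J+1)M-J(J+1)k-S\le k\psi(M/k)-S.$$

By (14), (16) and (12), using $j(j+1)\ge0$,

$$\operatorname{Var}Z\ge\sum_iW(m_i',p_i)\ge\max_j\big[(2j+1)M-j(j+1)k_0\big]-S=k_0\psi(M/k_0)-S.$$

In the other direction, $\operatorname{Var}Z\le k_0L^2-\sum_im_i^2\le k_0L^2-S$. Using the first estimate when $\mu\ge0$ and the second when $\mu<0$ gives

$$\beta V(\mathbb EZ)-\mu\operatorname{Var}Z\le\beta k\psi(M/k)-\mu k_0\psi_\mu(M/k_0)-\nu M^2/n.$$

With $a=M/k_0$, the right side is $k_0$ times the bracket in (6).

**Step 4: Attainment.** For $a\in[0,L]$, define $Z_a\in\mathcal C_0$ as follows. Choose $k_0$ coordinates uniformly at random, give them independent values of mean $a$, and set the rest to zero. The values lie in $\{\lfloor a\rfloor,\lceil a\rceil\}$ if $\mu\ge0$, and in $\{-L,L\}$ if $\mu<0$. With $M=k_0a$,

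$$m:=\mathbb EZ_a=\tfrac Mn\mathbf 1,\qquad \operatorname{Var}Z_a=k_0\psi_\mu(a)-M^2/n.$$

Put $j=\lfloor M/k\rfloor$ and $g=-(2j+1-2M/n)\mathbf 1$. Summing (13) over coordinates and rearranging gives

$$\langle g,z-m\rangle+\|z-m\|^2\ge k\psi(M/k)-M^2/n\quad\text{for all }z\in\mathcal C. \tag{17}$$

Averaging over any distribution with mean $m$ shows that $V(m)\ge k\psi(M/k)-M^2/n$. This proves the equality in (6), and shows that $Z_a$ attains (5) for a maximizing $a$.

Finally, at $a=1/2$ we have $\beta r\psi(a/r)=\beta/2$ and $-\mu\psi_\mu(a)\ge-\mu/2$. The bracket is therefore at least $\nu/2-\nu/4$, which proves the inequality in (6). $\square$

## B Proof of Proposition 3.2

**Step 1: The averaged iterate.** Let $z^\star$ minimize $f$ on $\mathcal C_0$, and let $\tilde f=f-\frac\mu2\|\cdot\|^2$. By (1), $\tilde f$ is convex and $\nu$-smooth. Define

$$\zeta_0=\|x^0\|^2,\qquad \zeta_{t+1}=(1-\gamma_t)\zeta_t+\gamma_t\|z^t\|^2,\qquad e_t=\tilde f(x^t)+\tfrac\mu2\zeta_t-f(z^\star).$$

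Smoothness gives

$$e_{t+1}\le e_t+\gamma_t\Big[\langle\nabla\tilde f(x^t),z^t-x^t\rangle+\tfrac\mu2\big(\|z^t\|^2-\zeta_t\big)\Big]+\tfrac12\nu\gamma_t^2D_0^2.$$

By (7), $z^t$ minimizes the bracket over $\mathcal C_0$. Replacing it by $z^\star$ and using convexity bounds the bracket by $-e_t$. Thus $e_{t+1}\le(1-\gamma_t)e_t+\nu\gamma_t^2D_0^2/2$. Since $\gamma_0=1$, induction yields $e_T\le2\nu D_0^2/(T+2)$ for $T\ge1$.

By construction, $(x^T,\zeta_T)=(\mathbb EZ,\mathbb E\|Z\|^2)$ for some random $Z\in\mathcal C_0$. Hence

$$f(x^T)+\tfrac\mu2\operatorname{Var}Z\le f(z^\star)+\frac{2\nu D_0^2}{T+2}. \tag{18}$$

**Step 2: Rounding.** Apply (8) at any $x\in\operatorname{conv}\mathcal C$. The resulting point minimizes the upper quadratic model in (1), so

$$f(\hat z)\le f(x)+\min_{z\in\mathcal C}\Big[\langle\nabla f(x),z-x\rangle+\tfrac\beta2\|z-x\|^2\Big]\le f(x)+\tfrac\beta2V(x). \tag{19}$$

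The last inequality follows by averaging over a distribution attaining (4). Combining (18), (19) and (5) proves the proposition. $\square$

## C Proofs of Theorems 3.1 and 3.2

The upper bounds follow from Proposition 3.2 with $T=Q-1$, using $D_0^2\le4k_0L^2$ and $D_0^2\le Bd\omega^2$, respectively. For the lower bounds, let $D$ and $\omega$ be the Euclidean and $\ell_\infty$-diameters of $\mathcal C$.

**Step 1: A hidden perturbation.** For $c>0$ and $\xi\in\mathbb R^n$, define

$$H(x)=\max_{\|y\|_\infty\le\omega}\big[\langle y,x\rangle-\tfrac12\|y\|^2\big],\qquad H_\xi(x)=\max_{\|y\|_\infty\le\omega}\big[\langle y,x\rangle-\tfrac12\|y\|^2-(\langle y,\xi\rangle-c)_+\big].$$

The conjugate of a closed proper 1-strongly convex function is convex with a 1-Lipschitz gradient (Rockafellar & Wets, 1998, Proposition 12.60). This applies to both functions.

The maximizer defining $H(x)$ is $\operatorname{clip}(x)$, the coordinatewise truncation of $x$ to $[-\omega,\omega]$. In particular, $H(x)=\|x\|^2/2$ when $\|x\|_\infty\le\omega$. We use three further properties.

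- **(a)** $0\le H_\xi\le H$. The first inequality follows by taking $y=0$.
- **(b)** $H_\xi(\xi)\le c$, because $t-(t-c)_+\le c$ for every real $t$.
- **(c)** If $\langle\operatorname{clip}(x),\xi\rangle<c$, then $H_\xi=H$ on a neighborhood of $x$. Indeed, the hinge vanishes at the maximizer defining $H$, and the condition is open.

For $m\in\operatorname{conv}\mathcal C$, $g\in\mathbb R^n$ and $Z\in\mathcal C_0$, put

$$\begin{aligned}f_\varnothing(x)&=\tfrac\beta2\langle g,x-m\rangle+\tfrac\mu2\|x-m\|^2+\nu H(x-m),\\ f_Z(x)&=\tfrac\beta2\langle g,x-m\rangle+\tfrac\mu2\|x-m\|^2+\nu H_{Z-m}(x-m).\end{aligned} \tag{20}$$

Both belong to $\mathcal F(\mu,\beta)$. Every $z\in\mathcal C$ has $\|z-m\|_\infty\le\omega$ and $\|z-m\|\le D$, so

$$f_\varnothing(z)=\tfrac\beta2\big[\langle g,z-m\rangle+\|z-m\|^2\big],\qquad f_Z(z)\ge f_\varnothing(z)-\tfrac12\nu D^2. \tag{21}$$

**Step 2: Choice of the objective.** Let the distribution of $Z$ attain (5), and let $m=\mathbb EZ$. The value $V(m)$ is the minimum of $\sum_z\pi_z\|z-m\|^2$ over probability vectors $\pi$ on $\mathcal C$ with $\sum_z\pi_z(z-m)=0$. Linear programming duality supplies $g$ such that

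$$\langle g,z-m\rangle+\|z-m\|^2\ge V(m)\quad\text{for all }z\in\mathcal C. \tag{22}$$

With this choice, (21) and (b) give

$$\min_{\mathcal C}f_\varnothing\ge\tfrac\beta2V(m),\qquad \mathbb E\min_{\mathcal C_0}f_Z\le\mathbb Ef_Z(Z)\le\tfrac\mu2\operatorname{Var}Z+\nu c. \tag{23}$$

**Step 3: Indistinguishability.** Let

$$p=\sup_{\|y\|_\infty\le\omega}\mathbb P\big(\langle y,Z-m\rangle\ge c\big).$$

Fix the random seed of an algorithm and run it on $f_\varnothing$. Its answer points and its output form a list of at most $Q+1$ points that does not depend on $Z$. By (c), with probability at least $1-(Q+1)p$, the functions $f_Z$ and $f_\varnothing$ agree near every point on the list.

On this event, the answer to each query $\phi$ is also a local minimizer of the strongly convex function $f_Z+\phi$, and hence its unique minimizer. The values and derivatives agree as well. By induction, the run on $f_Z$ is identical, and its output has loss at least $\beta V(m)/2$.

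Outside this event, (21) bounds the loss below by $\beta V(m)/2-\nu D^2/2$. Averaging over $Z$ and the seed, and using (23), we obtain

$$\mathcal E_Q\ge\Gamma-\nu c-\tfrac12(Q+1)\,p\,\nu D^2. \tag{24}$$

**Step 4: Global budgets.** We use two results of Hoeffding (1963). First, a centered variable $X$ in an interval of length $\ell$ satisfies $\mathbb Ee^{tX}\le e^{t^2\ell^2/8}$. Second, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

Take $Z=Z_a$ from Appendix A with a maximizing $a$, and let $I$ be its randomly chosen coordinate set. Here $\omega=2L$ and $D^2\le4kL^2$. For $\|y\|_\infty\le2L$, write

$$\langle y,Z-m\rangle=\Big(\sum_{i\in I}ay_i-\mathbb E\sum_{i\in I}ay_i\Big)+\sum_{i\in I}y_i(Z_i-a).$$

The first term is a centered sum of $k_0$ draws without replacement from an interval of length at most $4L^2$. Given $I$, the second is a sum of $k_0$ independent centered variables, each in an interval of length at most $4L^2$. Conditioning on $I$ therefore gives

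$$\mathbb Ee^{t\langle y,Z-m\rangle}\le e^{4t^2k_0L^4},\qquad\text{and so}\qquad p\le e^{-c^2/(16k_0L^4)}.$$

Choose $c=4L^2\sqrt{k_0\ln(k(Q+1))}$. Then $(Q+1)p\le1/k$, and the two error terms in (24) total at most $\nu(c+2L^2)$. The square root exceeds one, so (9) follows. The asymptotic statement follows from $\Gamma\ge\nu k_0/8$.

**Step 5: Block formats.** Means and variances depend only on the block marginals, and any marginals can be coupled independently. Thus $V$ and $\Gamma$ are additive, and (5) has a maximizer with independent blocks.

Each block contributes to $\langle y,Z-m\rangle$ a centered variable in an interval of length at most $d\omega^2$. Hence $p\le\exp(-2c^2/(Bd^2\omega^4))$. Choose

$$c=d\omega^2\sqrt{\tfrac12B\ln\big(B(Q+1)\big)}.$$

Since $D^2\le Bd\omega^2$, the error terms in (24) total at most $\nu(c+d\omega^2/2)$. This proves (10). $\square$

## D Proof of Theorem 3.3

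We use two published results.

- **Unique satisfiability** (Valiant & Vazirani, 1986). If a randomized polynomial-time algorithm always rejects unsatisfiable formulas and accepts uniquely satisfiable formulas with probability at least $1/2$, then NP = RP.
- **Polynomial reconstruction** (Guruswami & Sudan, 1999). Given $N$ distinct points of $\mathbb F_P^2$ and $\ell\ge1$, one can list all polynomials of degree at most $\ell$ passing through more than $\sqrt{\ell N}$ of them, in time polynomial in $N$, $\ell$ and $P$.

**Step 1: A fixed block distribution.** In the first family, let $d$ be a common denominator of the two densities. Let $\mathcal A_0$ consist of the grid vectors in $\mathbb R^d$ with at most $dk_0/n$ nonzeros. In both families we take $n=Bd$, so that $\mathcal A_0^B\subseteq\mathcal C_0$. The quantities $\gamma=\Gamma/B$ and $\omega$ do not depend on $B$.

For a distribution $\pi$ on $\mathcal A_0$ with mean $m_\pi$, and for $g\in\mathbb R^d$, define

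$$G_B(\pi,g)=\frac\beta{2B}\min_{z\in\mathcal C}\sum_{b=1}^B\Big[\langle g,z_b-m_\pi\rangle+\|z_b-m_\pi\|^2\Big]-\frac\mu2\operatorname{Var}\pi.$$

Some pair $(\pi,g)$, independent of $B$, satisfies $G_B\ge\gamma$. For the second family, apply (5) and (22) to one block. For the first, use the distribution of $Z_a$ in dimension $d$ together with (17), whose coefficients depend only on the densities and the maximizing $a$.

The blocks $z_b$ range over a fixed finite set, so $G_B$ is continuous uniformly in $B$. Fix a sufficiently close rational pair $(\pi,g)$. For a prime $P$, round the entries of $P\pi$ to integers summing to $P$. This defines a map $\Lambda:\mathbb F_P\to\mathcal A_0$. For all sufficiently large $P$, the distribution $\pi_P$ of its value at a uniform input satisfies

$$G_B(\pi_P,g)\ge\gamma-\eta/4. \tag{25}$$

**Step 2: Encoding.** Let $\Phi$ be a formula with $\ell$ variables, and put $\delta=\eta/(4\nu d\omega^2)$. Choose a prime $P=O(\ell)$ satisfying (25) and $P>16\ell/\delta^4$. Set $B=P^3$ and $c=\eta B/(4\nu)$. In (20), use the $B$-fold repetitions of $m_{\pi_P}$ and $g$.

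For $\sigma\in\{0,1\}^\ell$, define

$$R_\sigma(X)=\sum_{i=1}^\ell\sigma_iX^{i-1},\qquad Z(\sigma)=\big(\Lambda(iR_\sigma(\alpha)+j)\big)_{(\alpha,i,j)\in\mathbb F_P^3}\in\mathcal C_0.$$

The empirical distribution of the blocks of $Z(\sigma)$ is exactly $\pi_P$. The linear term of (20) therefore vanishes at $Z(\sigma)$, and $\|Z(\sigma)-m\|^2=B\operatorname{Var}\pi_P$. By (21), property (b) and (25),

$$\min_{\mathcal C}f_\varnothing-f_{Z(\sigma)}\big(Z(\sigma)\big)\ge\Gamma-\eta B/2. \tag{26}$$

**Step 3: Decoding.** For $e\in\mathbb F_P$, let $\xi_e=(\Lambda(ie+j)-m_{\pi_P})_{(i,j)\in\mathbb F_P^2}$. For $e\ne e'$ and uniform $(i,j)$, the pair $(ie+j,\ ie'+j)$ is uniform. The vectors $\xi_e$ are therefore mutually orthogonal. Each has squared norm at most $P^2d\omega^2$.

Given $y$ with $\|y\|_\infty\le\omega$, split it into parts $y_\alpha$ and put

$$t(\alpha,e)=\frac{\langle y_\alpha,\xi_e\rangle}{P^2d\omega^2}.$$

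Bessel's inequality gives $\sum_et(\alpha,e)^2\le1$ for each $\alpha$. Hence at most $4P/\delta^2$ pairs satisfy $t(\alpha,e)\ge\delta/2$.

If $\langle y,Z(\sigma)-m\rangle\ge c$, then $\sum_\alpha t(\alpha,R_\sigma(\alpha))\ge\delta P$. Every term is at most one, so $R_\sigma$ passes through at least $\delta P/2$ of those pairs. Our choice of $P$ ensures that $\delta P/2>\sqrt{4\ell P/\delta^2}$. For rational $y$, polynomial reconstruction thus produces in polynomial time a list containing every such $\sigma$.

**Step 4: The program.** Writing the hinge as a maximum over $[0,1]$ and applying the minimax theorem gives

$$H_\xi(x)=\min_{0\le t\le1}\big[H(x-t\xi)+tc\big].$$

This is a one-dimensional convex piecewise quadratic problem with at most $2n$ breakpoints. For rational data it can be solved exactly in polynomial time. At a minimizing $t$, the function $H(\cdot-t\xi)+tc$ touches $H_\xi$ from above at $x$, so $\nabla H_\xi(x)=\operatorname{clip}(x-t\xi)$.

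On input $x$, the program applies Step 3 to $y=\operatorname{clip}(x-m)$. If the list contains a satisfying assignment $\sigma$, it evaluates $f_{Z(\sigma)}$ and its gradient. Otherwise it evaluates $f_\varnothing$ and its gradient.

If $\Phi$ is unsatisfiable, this program computes $f_\varnothing$. If $\Phi$ has a unique satisfying assignment $\sigma$, it computes $f_{Z(\sigma)}$ everywhere, because property (c) applies whenever $\sigma$ is absent from the list.

**Step 5: The reduction.** Run the supposed algorithm on this program for its polynomial time bound. Accept if it returns $\hat z\in\mathcal C$ at which the program's value is below $f_\varnothing(\hat z)$.

An unsatisfiable formula is never accepted. For a uniquely satisfiable formula, (26) and $n\ge B$ show that, with probability at least $2/3$,

$$f_{Z(\sigma)}(\hat z)\le f_{Z(\sigma)}\big(Z(\sigma)\big)+\Gamma-\eta n<\min_{\mathcal C}f_\varnothing.$$

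The formula is then accepted, so NP = RP. $\square$

## E Proofs for Section 4

### E.1 Proof of Corollary 4.1

**Equal budgets.** For $h\in[\frac1{2L},1]$, the function $ha^2+\theta(a)$ is maximized on $[0,L]$ at $a=L$. Indeed, periodicity reduces the question to $a=L-t$ with $t\in[0,1]$, where the value is

$$hL^2+t(1-2hL)-(1-h)t^2\le hL^2.$$

For $r=1$ and $\mu\ge0$, the bracket in (6) is $\nu(sa^2+\theta(a))$. Its maximum is $\nu sL^2$ if $s\ge\frac1{2L}$, and $\nu/4$ if $s=0$.

For $r=1$ and $\mu<0$, the bracket is $\beta(ha^2+\theta(a))-\mu L^2$, where $h=1-\nu(1-s)/\beta\ge2s-1\ge\frac1{2L}$. Its value at $a=L$ is again $\nu sL^2$.

The one-step guarantee quoted in Section 4.1 follows from (1). For any $z^\star\in\mathcal C$, step (8) from the origin gives

$$f(\hat z)\le f(0)+\langle\nabla f(0),z^\star\rangle+\tfrac\beta2\|z^\star\|^2\le f(z^\star)+\tfrac\nu2\|z^\star\|^2.$$

**Enlarged budget.** The bracket is at most $(\beta/r-\mu)a^2+\beta r\theta(a/r)$. Since $r\ge\kappa$, this expression does not decrease when $a$ is replaced by its remainder $a'$ modulo $r$. It then equals $\beta a'-\mu(a')^2$, which is at most $\min\{\beta\kappa/4,\ \beta L\}$.

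**Error floor.** Take the integer $a=\kappa/2$ and use $\psi(t)\ge t$. The bracket is at least

$$\beta a-\mu a^2-\beta\frac{k_0}{n}a^2=\frac{\beta\kappa}4\Big(1-\frac{\kappa k_0}n\Big).\qquad\square$$

### E.2 Proof of Proposition 4.1

**Part 1.** Let $\bar z$ and $z^\star$ equal $L$ on disjoint sets of $k$ coordinates and zero elsewhere. Define

$$f(x)=-\lambda\langle z^\star,x-\bar z\rangle+\tfrac\mu2\|x-\bar z\|^2.$$

Then $\bar z-\lambda^{-1}\nabla f(\bar z)=\bar z+z^\star$, and $\bar z$ is a projection of this point. Moreover, $f(\bar z)-f(z^\star)=(\lambda-\mu)kL^2$. Since $\mu\ge-\beta$, we have $\lambda-\mu>5\beta-\mu\ge3\nu$. Corollary 4.1 gives the claimed ratio.

**Part 2.** Put $h=\lfloor L/4\rfloor+1$, so that $L/4<h\le L/2$. Each of the first $k$ coordinates contributes $\frac\mu2(x_i-h)^2$ to $f$. The remaining coordinates form $k_0$ groups of size 65. Each group contributes

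$$\tfrac\mu2\|x-w\|^2+\tfrac\nu2\langle e,x-w\rangle^2,\qquad w=\big(0,\tfrac L4,\dots,\tfrac L4\big),\qquad e=\tfrac1{\sqrt5}\big(2,\tfrac18,\dots,\tfrac18\big).$$

Since $\|e\|=1$, we have $f\in\mathcal F(\mu,\beta)$.

Suppose a vector equals $h$ on the first $k$ coordinates and has magnitude below $h$ elsewhere. Retaining one of the first coordinates reduces the squared projection error by $h^2$, and retaining any other reduces it by less. Its unique projection is therefore $z^0=(h,\dots,h,0,\dots,0)$. The dense minimizer is such a vector.

While $z^t=z^0$, the first $k$ coordinates have $x_i=h$ and $u_i=0$. On each group, the projection input $v=x^{t+1}+u^t$ satisfies

$$(K+\lambda I)v=K(u^t+w),\qquad K=\mu I+\nu ee^\top,$$

and it becomes $u^{t+1}$ if $z$ does not change. Decompose $w$ into eigenvectors of $K$:

$$w_\parallel=\big(\tfrac{4L}5,\tfrac L{20},\dots,\tfrac L{20}\big),\qquad w_\perp=\big(-\tfrac{4L}5,\tfrac L5,\dots,\tfrac L5\big).$$

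For an eigenvalue $\varrho\in\{\mu,\beta\}$, the corresponding coefficient starts at zero and evolves by $t\mapsto\varrho(t+1)/(\varrho+\lambda)$. It stays in $[0,\varrho/\lambda]\subseteq[0,1/5]$. Thus $\|v\|_\infty\le4L/25<h$, and induction gives $z^t=z^0$ for all $t$.

Let $z^\star\in\mathcal C_0$ equal $L$ on the first coordinate of each group and zero elsewhere. Each group costs $2\mu L^2+\frac25\nu L^2$ at $z^0$ and $\frac52\mu L^2$ at $z^\star$. The first $k$ coordinates cost zero at $z^0$ and $\mu kh^2/2\le\beta k_0L^2/8$ at $z^\star$. Therefore

$$f(z^0)-f(z^\star)\ge\Big(\frac25-\frac18-\frac9{10\kappa}\Big)\beta k_0L^2\ge\frac15\beta k_0L^2.$$

Part 2 of Corollary 4.1 gives the comparison with $\Gamma$. $\square$

### E.3 Proof of Proposition 4.2

Let $z^\star$ minimize $f$ on $\mathcal C_0$, and write $x=x^{t+1}$. The updates give

$$\nabla f(x)=-\lambda(x-z^t+u^t),\qquad \|u^{t+1}\|^2\le\|u^t+x-z^\star\|^2.$$

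Together with convexity, these imply

$$\begin{aligned}f(x)-f(z^\star)&\le-\lambda\langle u^t,x-z^\star\rangle-\lambda\langle x-z^t,x-z^\star\rangle\\&\le\tfrac\lambda2\big(\|u^t\|^2-\|u^{t+1}\|^2+\|z^t-z^\star\|^2-\|x-z^t\|^2\big).\end{aligned}$$

Summing over $t$ yields

$$\sum_{t=1}^T\big(f(x^t)-f(z^\star)\big)+\tfrac\lambda2\|u^T\|^2\le\tfrac12T\lambda D_0^2.$$

Since $f$ is bounded below, $\|u^T\|=O(\sqrt T)$. The averages of the iterates thus satisfy $\bar x_T-\bar z_T=u^T/T\to0$. Because $\bar z_T$ stays in the compact set $\operatorname{conv}\mathcal C_0$, it follows that $f(\bar x_T)-f(\bar z_T)\to0$.

Jensen's inequality now gives $\limsup_T f(\bar z_T)\le f(z^\star)+\lambda D_0^2/2$. By (19), the final projection adds at most $\beta V(\bar z_T)/2$, which is at most $\Gamma$ when $\mu=0$. $\square$
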